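# DIFFERENCE QUOTIENTS OF A MINIMAX FUNCTION WITH MULTIPLIERS IN A UNIFORMLY CONVEX SPACE

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* minimax functions, parametric convex optimization, difference quotients, uniformly convex spaces, Dini condition.

## 1. INTRODUCTION

The theorem of Correa and Seeger [3, theorem 2.1] gives conditions under which the difference quotients of a saddle value converge along a ray. It requires semicontinuity in each strategy separately, so it works with weak topologies, and it has become a standard tool for problems with multipliers in Sobolev spaces [6]. We ask how much more than convergence is true in that situation. We consider

$$h(t)=\operatorname*{Sup}_{v\in V_0}\operatorname*{Inf}_{u\in U_0}L(t,u,v),\qquad L(t,u,v)=L_0(u,v)+f(t,u)+\langle g(t,u),v\rangle, \tag{1.1}$$

where $t\in[0,1]$ and $V_0$ lies in a Banach space $E$. Throughout, we assume that saddle points exist, with bounded multipliers $v$, and that $f$ and $g$ have bounded Lipschitz derivatives in $t$.

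The way in which $v$ enters (1.1) matters. Let $h$ be any $C^1$ function, with secant slopes $m(u,v)$ and $m(u,u)=h'(u)$. Then $h(t)$ is the saddle value of $h(u)+(t-u)m(u,v)$ on $[0,1]^2$, and this problem satisfies the hypotheses of [3].

In Section 2 we determine exactly which functions (1.1) produces as $E$ ranges over the uniformly convex spaces (theorem 2.1). They are the Lipschitz functions for which binary trees of intervals, with sibling slopes at least $\eta$ apart, have depth bounded by a power of $1/\eta$. Each of them is realized by a bilinear problem, affine in $t$, that satisfies the hypotheses of [3]. Later envelope theorems [2, 6, 14] give formulas for the derivative or absolute continuity, but do not describe the class of value functions. The nearest descriptions we know are that of Spingarn [16] for maxima of smooth functions, and the saddle representations of homogeneous functions by Gorokhovik and Trafimovich [8], which impose no geometry on the strategies.

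In Section 3, $E$ is a Hilbert space. We characterize the class by a commutator inequality. For normalized data affine in $t$, we show that the largest possible number of $\eta$-oscillations of a difference quotient is $\exp(\pi/\eta+O(\log(1/\eta)))$.

In Section 4 we obtain two sharp thresholds for a concave modulus $\omega$. All $C^{1,\omega}$ functions occur with Hilbert multipliers if and only if $\omega$ satisfies Dini's condition. They all occur with uniformly convex multipliers if and only if $\omega(r)$ is bounded by a multiple of a negative power of $\log(1/r)$. Section 5 transfers the characterizations to convex programs.

The Hilbert case is related to operator Lipschitz functions, whose secant slopes *equal* a scalar product of bounded vectors. It is classical that Dini's condition on $h'$ suffices for this and that continuity of $h'$ does not; see [1]. Saddle points give only inequalities, so those counterexamples do not apply directly. For instance, $|t-\frac12|$ is a minimax function but is not operator Lipschitz.

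## 2. MINIMAX FUNCTIONS OVER A UNIFORMLY CONVEX SPACE

Let $E$ be a real Banach space, $U_0$ a nonempty set and $V_0$ a nonempty subset of $E$. Let $L$ be as in (1.1), with $L_0$ and $f$ real valued and $g$ taking values in $E^*$.

*Definition 2.1.* A function $h:[0,1]\to\mathbb R$ is a *minimax function over $E$* if it is given by (1.1) for data with the following properties:

(H1) For each $t$, $L(t,\cdot,\cdot)$ has a saddle point $(u_t,v_t)$ on $U_0\times V_0$, and $\sup_t\|v_t\|<\infty$.

(H2) The functions $f(\cdot,u)$ and $g(\cdot,u)$ have bounded Lipschitz derivatives, uniformly for $u\in\{u_t:0\le t\le1\}$.

For $t\ne s$ put $m(t,s)=(h(s)-h(t))/(s-t)$, and write $m(I)=m(t,s)$ if $I=[t,s]$.

*Definition 2.2.* An *$\eta$-tree of depth $n$* is a family of nondegenerate compact intervals $I_\sigma\subset[0,1]$, indexed by the binary words of length at most $n$, such that, whenever $|\sigma|<n$, the intervals $I_{\sigma0}$ and $I_{\sigma1}$ are disjoint, lie in $I_\sigma$, and satisfy

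$$|m(I_{\sigma0})-m(I_{\sigma1})|\ge\eta .$$

We denote by $D_h(\eta)$ the supremum of the depths of all $\eta$-trees.

**THEOREM 2.1.** For $h:[0,1]\to\mathbb R$ the following are equivalent:

(i) $h$ is a minimax function over some uniformly convex space.

(ii) $h$ is Lipschitz and, for some $q<\infty$, $D_h(\eta)=O(\eta^{-q})$ as $\eta\to0$.

(iii) There are a uniformly convex space $E$ and bounded closed convex sets $U_0\subset\mathbb R\times E^*\times E^*$ and $V_0\subset E$ such that, for each $t$, $h(t)$ is the value at a saddle point of

$$L(t,u,v)=u^0+\langle tu^1-u^2,v\rangle,\qquad u=(u^0,u^1,u^2). \tag{2.1}$$

Moreover, with the weak topologies, the hypotheses of [3, theorem 2.1] hold at every point of $[0,1[$ in the direction $1$.

*Proof.* Clearly (iii) implies (i). Lemmas 2.1(a) and 2.2 below show that (i) implies (ii). Lemmas 2.4 and 2.1(b) show that (ii) implies (iii). ∎

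We say that a kernel $K:[0,1]^2\to\mathbb R$ *dominates* $h$ if $h(s)-h(t)\le(s-t)K(t,s)$ for all $t,s$. Equivalently,

$$K(s,t)\le m(t,s)\le K(t,s)\qquad\text{for }t<s. \tag{2.2}$$

We say that $K$ *factors through $E$ with constant $\kappa$* if $K(t,s)=\langle a_t,b_s\rangle$, where $a_t\in E^*$, $b_s\in E$ and $\sup\|a_t\|\,\sup\|b_s\|\le\kappa<\infty$.

**LEMMA 2.1.** (a) A minimax function over $E$ is dominated by a kernel that factors through $E\oplus_2\mathbb R^2$. If $f$ is independent of $t$ and $g(t,u)=g_0(u)+tg_1(u)$, it is dominated by $\langle g_1(u_t),v_s\rangle$.

(b) Let $E$ be reflexive, and let $h$ be dominated by a kernel $\langle a_t,b_s\rangle$ that factors through $E$. Then $h$ has the representation described in (iii), with this space $E$ and with saddle points satisfying $u_t^1=a_t$ and $v_t=b_t$.

*Proof.* (a) As in [3], the saddle inequalities give

$$h(s)-h(t)\le L(s,u_t,v_s)-L(t,u_t,v_s).$$

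This proves the second assertion. In general, by (H1) and (H2), the right side is at most

$$(s-t)\{\partial_tf(t,u_t)+\langle\partial_tg(t,u_t),v_s\rangle+C(s-t)\}$$

for a constant $C$. Take $a_t=(\partial_tg(t,u_t),\,\partial_tf(t,u_t)-Ct,\,C)$ and $b_s=(v_s,1,s)$.

(b) By (2.2), $h$ is Lipschitz. Let $U_0$ be the closed convex hull of the points $u_t=(h(t),a_t,ta_t)$, and $V_0$ that of the points $b_s$. For the function (2.1) we have

$$L(t,u_t,v)=h(t),\qquad L(t,u_r,b_t)=h(r)+(t-r)\langle a_r,b_t\rangle\ge h(t)$$

for all $v$ and $r$. Hence $(u_t,b_t)$ is a saddle point.

Properties (P1) and (P3) of [3] are now clear, and (P2) holds because $\partial_tL=\langle u^1,v\rangle$ is separately weakly continuous. If $t_k\to t$, the sequences $u_{t_k}$ and $b_{t_k}$ have weak cluster points $\bar u\in U_0$ and $\bar v\in V_0$. Since $L$ is uniformly Lipschitz in $t$, we get $L(t,\bar u,v)\le h(t)\le L(t,u,\bar v)$ on $U_0\times V_0$. This gives the sequential semicontinuity of the solution sets required in [3]. ∎

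Part (b) is in the spirit of the two-point interpolation conditions for convex-concave functions in [10].

The next lemma uses a theorem of Pisier [15]. If $Z$ is superreflexive, there are $p<\infty$ and $C_0$ such that every martingale $(z_k)$ in the unit ball of $Z$ satisfies

$$\sum_k\mathbb E\|z_{k+1}-z_k\|^p\le C_0. \tag{2.3}$$

Uniformly convex spaces are superreflexive, and this property passes to duals and finite products. The use of trees to detect it goes back to James [9].

**LEMMA 2.2.** If $h$ is dominated by a kernel that factors through a uniformly convex space $E$, then $h$ satisfies (ii).

*Proof.* After multiplying $h$ by a constant, assume $\|a_t\|,\|b_s\|\le1$. Then $|m|\le1$. Give $Z=E^*\times E$ the maximum norm.

Consider an $\eta$-tree of depth $n$, with $\eta\le1$. Choose one interior point in each interval of the last generation, and let $\nu_\sigma$ be the uniform probability on the chosen points lying in $I_\sigma$. The vectors

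$$z_\sigma=(a_\sigma,b_\sigma)=\int(a_x,b_x)\,d\nu_\sigma(x)$$

form a dyadic martingale in the unit ball of $Z$. For $t$ outside the interior of $I_\sigma$, put $m_\sigma(t)=\int m(t,x)\,d\nu_\sigma(x)$. If $\max I_\sigma\le t\le\min I_\tau$, then (2.2) gives

$$\langle a_\tau-a_\sigma,b_t\rangle\le m_\tau(t)-m_\sigma(t)\le\langle a_t,b_\tau-b_\sigma\rangle,$$

and therefore

$$|m_\tau(t)-m_\sigma(t)|\le\|z_\tau-z_\sigma\|. \tag{2.4}$$

Put $\delta=\eta/25$, choose $j$ with $2^{-j}\le\delta<2^{1-j}$, and let $\ell=2j+1$. We claim that every $\sigma$ with $|\sigma|\le n-\ell$ has a descendant $\tau$, at most $\ell$ generations below it, with $\|z_\tau-z_\sigma\|>\delta$.

Suppose not. Then the right side of (2.4) is at most $2\delta$ for any two such descendants. Among the intervals $j$ generations below $I_\sigma$, let $I_\alpha$ be the leftmost and $I_\beta$ the rightmost, and let $\Lambda$ be the distance between them. One of the other $2^j-2$ intervals, say $I_\rho$, has length at most $2\delta\Lambda$. Its distance from one of $I_\alpha$, $I_\beta$ is at least $\Lambda/3$.

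Since $|\partial_tm(t,x)|\le2/|t-x|$ almost everywhere, one of the functions $m_\alpha$, $m_\beta$ varies by at most $12\delta$ on $I_\rho$. By (2.4), there is a number $y$ such that

$$|m_\alpha-y|\le8\delta,\qquad|m_\beta-y|\le8\delta\qquad\text{on }I_\rho .$$

Let $[t,s]$ be either child of $I_\rho$. It has a descendant $I_\tau$, $j$ generations further down, of length at most $\delta(s-t)$. Apply (2.4) to $\alpha,\tau$ at $t$, and to $\tau,\beta$ at $s$. It follows that $m_\tau(t)$ and $m_\tau(s)$ are within $10\delta$ of $y$. For $x$ interior to $I_\tau$,

$$m(t,s)=\theta_x\,m(t,x)+(1-\theta_x)\,m(s,x),\qquad\theta_x=\frac{x-t}{s-t}.$$

Replacing $\theta_x$ by its value at a fixed point of $I_\tau$ changes the right side by at most $2\delta$. Integration with respect to $\nu_\tau$ then gives $|m(t,s)-y|\le12\delta$. So the slopes of the two children of $I_\rho$ differ by at most $24\delta<\eta$. This contradiction proves the claim.

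By convexity of the norm, $\tau$ in the claim can be taken exactly $\ell$ generations below $\sigma$. Applying (2.3) to the martingale sampled every $\ell$ generations, we obtain $\lfloor n/\ell\rfloor\,2^{-\ell}\delta^p\le C_0$. Since $2^{-\ell}>\delta^2/8$, this yields $n=O(\eta^{-p-3})$. ∎

For the converse, let $\gamma(K)$ be the least constant with which $K$ factors through a Hilbert space. We use three standard facts.

(G1) $\gamma$ is a norm, and $\gamma(KK')\le\gamma(K)\gamma(K')$ for the pointwise product. This follows by taking direct sums and tensor products.

(G2) Let $\phi,\psi$ be maps into any set. If $K(t,s)=c(t)$ when $\phi(t)=\psi(s)$, and $K(t,s)=0$ otherwise, then $\gamma(K)\le\sup|c|$.

(G3) Suppose that each finite $T\subset[0,1]$ carries a kernel $K_T$ with $\gamma(K_T)\le\kappa$. Then the pointwise limit $K$, along an ultrafilter for which $T$ increases to $[0,1]$, satisfies $\gamma(K)\le\kappa$. Indeed, a limit of Gram kernels is positive semidefinite, hence a Gram kernel.

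**LEMMA 2.3.** Let $h$ be 1-Lipschitz, let $1/\eta$ be a positive integer, and assume $D_h(\eta)<\infty$. There is a kernel $K_\eta$ with values in $\eta\mathbb Z\cap[-1,1]$ such that

$$K_\eta(s,t)-3\eta\le m(t,s)\le K_\eta(t,s)+3\eta\qquad\text{for }t<s, \tag{2.5}$$

and the indicator of each level set of $K_\eta$ has $\gamma\le21(D_h(\eta)+1)$.

*Proof.* By (G3), applied to the finitely many level sets, it is enough to work on a finite set $T$. We use an induction on rank, like the one for Littlestone's mistake trees [12].

A *block* is a nonempty set of consecutive points of $T$. A singleton has rank $-1$. The rank of any other block $Q$ is the greatest depth of an $\eta$-tree with all endpoints in $Q$, and we put $m(Q)=m(\operatorname{conv}Q)$. The root of such a tree can always be enlarged to $\operatorname{conv}Q$.

Let $Q$ have rank $k\ge0$, and call a sub-block *full* if it also has rank $k$. The slopes of two disjoint full blocks differ by less than $\eta$, since otherwise their trees would combine into one of depth $k+1$.

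Cut $Q$ from left to right into blocks $Q_1,\dots,Q_r$, each as long as possible subject to having rank less than $k$. Every union $Q_i\cup Q_{i+1}$ is full. Suppose $r\ge8$, and put $F=Q_1\cup Q_2$ and $F'=Q_{r-1}\cup Q_r$. Then every full block $B$ satisfies

$$|m(B)-m(F)|\le2\eta. \tag{2.6}$$

This is immediate if $B$ misses $F$ or $F'$. Otherwise, divide $B$ at the last point of $Q_4$, keeping that point in both parts. The left part is full and misses $F'$, and the right part is full and misses $F$. Since $m(B)$ is a convex combination of their slopes, (2.6) follows. Let $y_Q$ be a point of $\eta\mathbb Z\cap[-1,1]$ nearest to $m(F)$.

For any $r$, and for $t\in Q_i$, $s\in Q_l$, define

$$K_\eta(t,s)=\begin{cases}\operatorname{sign}(l-i)&\text{if }1\le|l-i|\le6,\\ y_Q&\text{if }|l-i|\ge7.\end{cases}$$

In the first case (2.5) holds because $|m|\le1$. In the second case $r\ge8$ and the block with ends $t,s$ is full, so (2.6) applies.

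Start with $Q=T$, repeat the construction in each $Q_i$ that is not a singleton, and put $K_\eta(t,t)=0$. Ranks decrease, so there are at most $D_h(\eta)+1$ rounds. Each pair $t\ne s$ is treated exactly once.

In a given round, the pairs that lie in a common block $Q$ and have a prescribed value of $l-i$ form a set whose indicator has $\gamma\le1$, by (G2). The same holds for the set of all pairs in a common block. Both statements remain true if only the blocks with a prescribed $y_Q$ are kept. So in each round the first case contributes at most $6$ to a level set, and the second at most $1+13$. The diagonal contributes at most $1$. ∎

**LEMMA 2.4.** If $h$ satisfies (ii), it is dominated by a kernel that factors through a uniformly convex space.

*Proof.* Assume that $h$ is 1-Lipschitz, and let $\eta_j=2^{-2^j}$ for $j\ge0$. Put $G_0=K_{\eta_0}$. At each point $(t,s)$, let $G_{j+1}$ be the element of $[G_j-3\eta_j,\,G_j+3\eta_j]$ nearest to $K_{\eta_{j+1}}$. Then

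$$\min(K_{\eta_{j+1}},\,G_j+3\eta_j)\le G_{j+1}\le\max(K_{\eta_{j+1}},\,G_j-3\eta_j).$$

By induction, $G_j$ satisfies (2.5) with $\eta=\eta_j$. Put $\Delta_0=G_0$ and $\Delta_j=G_j-G_{j-1}$. Since $|\Delta_j|\le3\eta_j^{1/2}$, the series $K=\sum\Delta_j$ converges uniformly, and $K$ dominates $h$.

By (ii), there is $r$ with $63(D_h(\eta_i)+1)/\eta_i\le\eta_i^{-r}$ for all $i$. The kernel $\Delta_j$ is a function of $K_{\eta_0},\dots,K_{\eta_j}$, and $K_{\eta_i}$ takes at most $3/\eta_i$ values. Expanding $\Delta_j$ in products of indicators of level sets and using (G1), we get

$$\gamma(\Delta_j)\le3\prod_{i\le j}\eta_i^{-r}\le3\eta_j^{-2r}.$$

So $\Delta_j(t,s)=\langle a^j_t,b^j_s\rangle$ in a Hilbert space $H_j$, with $\|a_t^j\|\le\eta_j$ and $\|b_s^j\|\le3\eta_j^{-2r-1}$.

We now factor $K$ by interpolation, following an idea of [5]. Let $A_0$ be the space of bounded complex functions on $[0,1]$, with the supremum norm. The formula

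$$(Jv)(t)=\sum_j\langle a_t^j,v_j\rangle$$

extends to a complex linear contraction from the complexification of $\bigoplus H_j$ into $A_0$. Its range $A_1$, with the quotient norm, is a Hilbert space.

By the theorem of Cwikel and Reisner [4], the complex interpolation space $E=[A_0,A_1]_\theta$, $0<\theta<1$, is uniformly convex when one of $A_0$, $A_1$ is. Here $E$ embeds contractively in $A_0$, and $\|x\|_E\le\|x\|_{A_0}^{1-\theta}\|x\|_{A_1}^\theta$ for $x\in A_1$. Thus

$$\|\Delta_j(\cdot,s)\|_E\le3\,\eta_j^{(1-\theta)/2-\theta(2r+1)}.$$

For small $\theta$ the exponent is positive, so the vectors $b_s=K(\cdot,s)$ are bounded in $E$. Regard $E$ as a real space and put $\langle a_t,x\rangle=\operatorname{Re}x(t)$. Then $\|a_t\|\le1$ and $K(t,s)=\langle a_t,b_s\rangle$. ∎

*Remark 2.1.* The space $E$ depends on $h$. We do not claim a sharp relation between the exponent in (ii) and the modulus of convexity of $E$.

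Theorem 2.1 makes the convergence proved in [3] quantitative. Let $N_h(\eta)$ be the supremum, over $t_0\in[0,1[$, of the number of nonoverlapping intervals $[t,s]\subset\,]t_0,1]$ with $|m(t_0,s)-m(t_0,t)|\ge\eta$.

**COROLLARY 2.1.** If $h$ is a minimax function over a uniformly convex space, there are $C$ and $q$ such that $N_h(\eta)\le\exp(C\eta^{-q})$ for $0<\eta\le1$.

The proof rests on an extraction lemma, which is used again in Section 3.

**LEMMA 2.5.** Let $h$ be 1-Lipschitz, let $0<4\delta\le\eta\le1$, and let $N\le N_h(\eta)$ be a positive integer. There are $c\in\mathbb R$, an integer $n\ge0$ with $N\le6(2n+1)\delta^{-3}$, and points $s_1<\dots<s_{2n}$ such that

$$(-1)^j\,\{m(s_i,s_j)-c\}\ge\tfrac12(\eta-3\delta)\qquad\text{for }i<j. \tag{2.7}$$

*Proof.* Take $N$ intervals as in the definition of $N_h$. Translate $t_0$ to $0$, and put $\varphi(t)=m(0,t)$. Since $|t\varphi'(t)|\le2$ almost everywhere, each of the intervals $[t,s]$ has $\log(s/t)\ge\eta/2\ge2\delta$. Its image under $\varphi$ contains $[y,y+\eta-\delta]$ for some $y\in\delta\mathbb Z\cap[-1,1]$. At least $\delta N/3$ intervals share the same $y$.

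Of these keep every $r$th, starting with the first, where $r=1+\lceil\delta^{-2}\rceil\le2\delta^{-2}$. At least $\delta^3N/6$ intervals remain. Discard the last one if their number is odd. In the $j$th interval choose $s_j$ with $\varphi(s_j)=y$ if $j$ is odd, and $\varphi(s_j)=y+\eta-\delta$ if $j$ is even. For $i<j$ we have $s_j/s_i\ge e^{2/\delta}\ge1+2/\delta$, so

$$|m(s_i,s_j)-\varphi(s_j)|=|\varphi(s_j)-\varphi(s_i)|\,\frac{s_i}{s_j-s_i}\le\delta .$$

Take $c=y+(\eta-\delta)/2$. ∎

*Proof of corollary 2.1.* Normalize $h$ and apply lemma 2.5 with $\delta=\eta/4$. A run of $2l+1$ consecutive points $s_i$ contains two disjoint runs of $l$ points whose last indices have opposite parity. By (2.7) and induction, a run of $3\cdot2^k-1$ points carries an $(\eta/4)$-tree of depth $k$. Hence $2n<6\cdot2^{D_h(\eta/4)}$, and theorem 2.1 applies. ∎

## 3. ANALYSIS OF THE HILBERT CASE

By lemma 2.1, $h$ is a minimax function over a Hilbert space if and only if it is dominated by a kernel $K$ with $\gamma(K)<\infty$. We write $\|S\|$ for the operator norm of a real matrix $S$, and $|x|$ for the Euclidean norm. Tensoring with an identity preserves the operator norm, so

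$$\Big|\sum_{i,j}x_iS_{ij}K(t_i,s_j)y_j\Big|\le\gamma(K)\,\|S\|\,|x|\,|y|. \tag{3.1}$$

We also use Hilbert's inequality: the matrix with entries $1/(j-i)$ off the diagonal, and $0$ on it, has norm at most $\pi$.

**THEOREM 3.1.** A function $h$ is a minimax function over a Hilbert space if and only if there is $C>0$ such that

$$\|Xh(A)-h(A)X\|\le C\,\|XA-AX\| \tag{3.2}$$

for every diagonal matrix $A$ with entries in $[0,1]$ and every matrix $X$ of the same size with nonnegative entries.

*Proof.* Write $A=\operatorname{diag}(t_i)$ and $S=XA-AX$, so that $S_{ij}=X_{ij}(t_j-t_i)$. If $K$ dominates $h$ and $x,y\ge0$, then (3.1) gives

$$\sum x_iX_{ij}(h(t_j)-h(t_i))y_j\le\gamma(K)\|S\|\,|x|\,|y|.$$

The same holds for $-h$, which is dominated by $(t,s)\mapsto-K(s,t)$. Splitting arbitrary vectors into positive and negative parts gives (3.2).

Conversely, assume (3.2). By (G3), it suffices to find on each finite set $\{t_1,\dots,t_n\}$ a dominating kernel with $\gamma\le2C$. The matrices with $\gamma\le2C$ form a compact convex set. If none of them dominates $h$, strict separation gives $X_{ij}\ge0$ with

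$$\sum X_{ij}(h(t_j)-h(t_i))>2C\mu,\qquad\mu=\max_{\|a_i\|,\|b_j\|\le1}\sum S_{ij}\langle a_i,b_j\rangle. \tag{3.3}$$

This maximum is a linear problem over the cone of Gram matrices, and its constraints satisfy Slater's condition. So there are multipliers $p_i,p_j'\ge0$, with total sum $\mu$, such that

$$\sum S_{ij}x_iy_j\le\sum p_ix_i^2+\sum p'_jy_j^2\qquad\text{for all }x,y\in\mathbb R^n.$$

Put $w_i=(p_i+p_i'+\varepsilon)^{1/2}$ and $X'_{ij}=X_{ij}/(w_iw_j)$. Then $\|X'A-AX'\|\le2$. By (3.2) for $X'$, the left side of (3.3) is at most $2C|w|^2=2C(\mu+n\varepsilon)$. For small $\varepsilon>0$ this is a contradiction. ∎

*Remark 3.1.* Without the sign condition on $X$, inequality (3.2) characterizes the operator Lipschitz functions [1].

**THEOREM 3.2.** Let $N(\eta)$ be the supremum of $N_h(\eta)$ over the minimax functions over Hilbert spaces for which $f$ is independent of $t$, $g=g_0+tg_1$, $\|g_1(u_t)\|\le1$ and $\|v_t\|\le1$. Then, as $\eta\to0$,

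$$\frac\pi\eta-O(1)\le\log N(\eta)\le\frac\pi\eta+6\log\frac1\eta+O(1).$$

The lower bound is achieved by problems (2.1) in which $U_0$ and $V_0$ are finite dimensional polytopes.

*Proof.* By lemma 2.1(a), such a function is dominated by a kernel $K$ with $\gamma(K)\le1$. Apply lemma 2.5 with $\delta=\eta^2$. By (2.2) and (2.7),

$$\operatorname{sign}(l-k)\,\{K(s_{2k-1},s_{2l})-c\}\ge\tfrac12(\eta-3\eta^2)\qquad\text{for }k\ne l.$$

Divide by $|l-k|$ and sum over $k\ne l$. The terms containing $c$ cancel. For $n\ge1$ we have $\sum_{k\ne l}|l-k|^{-1}\ge2n(\log n-1)$, so (3.1) and Hilbert's inequality give

$$(\eta-3\eta^2)(\log n-1)\le\pi .$$

Together with $N\le6(2n+1)\eta^{-6}$, this proves the upper bound.

For the lower bound, fix an integer $p\ge2$. Let $h(0)=0$ and $h(\eta^k)=(-1)^k\eta^{k+1}/2$ for $0\le k<p$, and let $h$ be affine between these points. Then $N_h(\eta)\ge p-1$. The function $h$ has $p$ affine pieces and Lipschitz constant

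$$\lambda=\frac\eta2\cdot\frac{1+\eta}{1-\eta}.$$

Number the pieces from left to right, and let $\iota(t)$ be the first piece containing $t$. If $\iota(t)=\iota(s)$, let $K(t,s)$ be the slope of that piece. Otherwise put $K(t,s)=\lambda\operatorname{sign}(\iota(s)-\iota(t))$. This kernel dominates $h$.

Let $\theta_l=(2l-1)\pi/p$. For integers $|d|<p$,

$$\operatorname{sign}d=\frac1p\sum_{l=1}^p\cot(\theta_l/2)\sin(d\theta_l).$$

Indeed, $\cot(\theta/2)\sin d\theta=1+2\sum_{0<k<d}\cos k\theta+\cos d\theta$ for $d\ge1$, and $\sum_l\cos k\theta_l=0$ for $0<k<p$. Each kernel $\sin((\iota(s)-\iota(t))\theta_l)$ is a scalar product of unit vectors in the plane. Using (G2) and $\cot x\le1/x$ on $]0,\pi/2]$, we get

$$\gamma(K)\le\lambda\Big(\frac2\pi\log p+\frac4\pi+1\Big).$$

Hence $\gamma(K)\le1$ for some $p$ with $\log p\ge\pi/\eta-O(1)$. Now apply lemma 2.1(b). The vectors $a_t$ and $b_t$ can be taken of norm at most $1$ and constant on each piece, so $U_0$ and $V_0$ are polytopes. ∎

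*Remark 3.2.* The matrix estimates in this proof are known. Testing a triangular pattern against Hilbert's matrix goes back to [11]. The cotangent expansion is used in [13], and the corresponding bound for sign patterns is in [7].

## 4. APPLICATIONS TO CONTINUOUSLY DIFFERENTIABLE FUNCTIONS

Let $\omega$ be continuous, concave and increasing on $[0,1]$, with $\omega(0)=0$. We write $h\in C^{1,\omega}$ if $h$ is differentiable and $|h'(s)-h'(t)|\le C\omega(|s-t|)$ for some $C$.

**THEOREM 4.1.** (a) Every $h\in C^{1,\omega}$ is a minimax function over some uniformly convex space if and only if $\omega(r)=O((\log(1/r))^{-\alpha})$ as $r\to0$, for some $\alpha>0$.

(b) Every $h\in C^{1,\omega}$ is a minimax function over a Hilbert space if and only if $\int_0^1\omega(r)\,dr/r<\infty$.

*Proof. Sufficiency in (a).* An $\eta$-tree of depth $n\ge1$ has an interval of generation $n-1$ with length at most $2^{1-n}$. Comparing the slopes of its children gives $\eta\le C\omega(2^{1-n})$. Hence $D_h(\eta)=O(\eta^{-1/\alpha})$, and theorem 2.1 applies.

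*Sufficiency in (b).* This also follows from [1], but a direct proof is short. Put $e=\lfloor2^ks\rfloor-\lfloor2^kt\rfloor$. Let $R_k(t,s)=\operatorname{sign}e$ if $|e|\le2$, and $R_k(t,s)=0$ otherwise. Then $\gamma(R_k)\le4$ and $(s-t)R_k(t,s)\ge0$. Moreover $|R_k(t,s)|=1$ when $2^{-k}\le|s-t|<2^{1-k}$. Since $|m(t,s)-h'(t)|\le C\omega(|s-t|)$, the kernel

$$h'(t)+2C\sum_{k\ge0}\omega(2^{-k})R_k(t,s)$$

dominates $h$, and its norm $\gamma$ is finite.

*The example.* One function proves both necessity statements. Construct a Cantor set from $[0,1]$ by removing the open middle eight tenths of each remaining interval. Generation $k$ consists of $2^k$ intervals of length $10^{-k}$. Put $c_k=\omega(10^{-k})$.

On the gap removed from an interval of generation $k$, let $w$ be the symmetric tent function that vanishes at the ends and equals $(-1)^kc_k$ at the centre. Let $w=0$ on the Cantor set, and put $h(t)=\int_0^tw$. By concavity of $\omega$, we have $|w(s)-w(t)|\le\frac52\omega(|s-t|)$ on each closed gap. The same bound then holds everywhere with constant $5$, so $h\in C^{1,\omega}$.

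Let $t<s$ lie in different children of an interval of generation $k$. The gap between the children contributes $\frac25c_k10^{-k}$ to $(-1)^k(h(s)-h(t))$. The rest of $[t,s]$ contributes at least $-\frac15c_k10^{-k}$. Therefore

$$(-1)^k\,m(t,s)\ge c_k/5. \tag{4.1}$$

*Necessity in (a).* Form a tree starting from $[0,1]$, in which the two successors of a Cantor interval are its left child and one child of its right child. Their generations have opposite parity, and a tree of depth $n$ uses only generations up to $2n$. By (4.1), $D_h(2c_{2n}/5)\ge n$. If $h$ satisfies (ii), then $c_{2n}=O(n^{-1/q})$. By monotonicity, this gives the required bound on $\omega$.

*Necessity in (b).* Let $K$ dominate $h$, with $\gamma(K)<\infty$. Let $t_1<\dots<t_N$, $N=2^n$, be the left endpoints of the intervals of generation $n$. Write $K_{ij}$ and $m_{ij}$ for the values of $K$ and $m$ at $(t_i,t_j)$. Let $P_k$ be the orthogonal projection of $\mathbb R^N$ that averages over each interval of generation $k$, and put

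$$S=\sum_{k=0}^{n-1}(-1)^k(2P_k-P_{k+1}).$$

An alternating sum of increasing projections has norm at most $1$, so $\|S\|\le3$.

The diagonal of $S$ vanishes. If $t_i$ and $t_j$ lie in different children of an interval of generation $k$, then $S_{ij}=(-1)^k2^{k+1-n}$. In particular $|S_{ij}|\le2/|j-i|$. For given $i$ and $k$ there are $2^{n-k-1}$ such indices $j$, so (4.1) gives

$$\sum_{i\ne j}S_{ij}m_{ij}\ge\frac N5\sum_{k<n}c_k .$$

It remains to pass from $m$ to $K$. By (2.2), $(K_{ij}-m_{ij})(j-i)\ge0$. Since $m$ is symmetric,

$$\sum_{i\ne j}\frac{|K_{ij}-m_{ij}|}{|j-i|}=\sum_{i\ne j}\frac{K_{ij}}{j-i}\le\pi N\gamma(K).$$

Together with (3.1), this gives $\sum_{i\ne j}S_{ij}m_{ij}\le(3+2\pi)N\gamma(K)$. As $n$ is arbitrary, $\sum_kc_k<\infty$, which is Dini's condition. ∎

*Example 4.1.* If $\omega(r)=1/\log(1/r)$ near $0$, the function just constructed is a minimax function over a uniformly convex space, but over no Hilbert space. If $\omega(r)=1/\log\log(1/r)$ near $0$, it is a $C^1$ function that is not a minimax function over any uniformly convex space.

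## 5. APPLICATIONS TO CONVEX PROGRAMS

Let $E$ be reflexive, let $\mathcal C\subset E^*$ be a closed convex cone, and let $V_0\subset E$ be its polar. The program

$$h(t)=\inf\{f(t,u):u\in U_0,\ g(t,u)\in\mathcal C\} \tag{5.1}$$

has the Lagrangian (1.1), with $L_0=0$. Here (H1) asks for optimal solutions and a bounded selection of Lagrange multipliers. The constraints treated in [3, Section 4] correspond to the nonpositive orthant of a finite dimensional space.

**COROLLARY 5.1.** A function $h$ is the value of a program (5.1) satisfying (H1) and (H2), with $E$ uniformly convex, if and only if it satisfies (ii) of theorem 2.1. With $E$ a Hilbert space, the criterion is (3.2). In both cases the program can be chosen so that:

(a) $U_0$ is bounded, closed and convex.

(b) $f$ is linear in $u$ and independent of $t$, and $g$ is linear in $u$ and affine in $t$.

(c) Slater's condition holds for every $t$.

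*Proof.* Necessity is contained in theorems 2.1 and 3.1. For sufficiency, take $E$, $U_0$ and $V_0$ from lemma 2.1(b). The space $E\oplus_2\mathbb R$ is uniformly convex, or Hilbert, when $E$ is. The cone generated in it by $V_0\times\{1\}$ is closed and convex; let $\mathcal C$ be its polar. Choose $R>\sup|\langle tu^1-u^2,v\rangle|$, the supremum being over $[0,1]\times U_0\times V_0$, and consider

$$\inf\{u^0+r:(u,r)\in U_0\times[0,R],\ (tu^1-u^2,\,-r)\in\mathcal C\}.$$

By the inequalities in the proof of lemma 2.1(b), its Lagrangian has the saddle point $((u_t,0),(b_t,1))$, with value $h(t)$. Since $V_0$ is bounded, $(tu^1-u^2,-R)$ is interior to $\mathcal C$, which gives (c). ∎
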